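# Multipopulation Aggregative Games With Population-Dependent Norms: Sharp Thresholds for Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mean-field control and consensus algorithm of Kebriaei, Sadati-Savadkoohi, Shokri, and Grammatico converges when all best responses are nonexpansive in one Euclidean norm. We determine how far this hypothesis can be relaxed when each of $P$ populations has $L$-Lipschitz best responses in a norm of its own. Suppose that any two of the norms agree, up to scaling, within a factor $K>1$. Under its original step-size and network assumptions, the algorithm converges on all such games if and only if $L\le P(K^{1/P}-1)/(K-1)$. Above this value, every randomized algorithm needs, in the worst case, exponentially many best-response queries in the dimension to find an ε-Nash equilibrium of a large game, for some fixed ε > 0. For quadratic games over arbitrary horizons, we prove the same dichotomy, with an explicit threshold for every family of stage Hessians. For diagonal Hessians, the worst-case threshold is $P(K^{1/P}-K^{-1/P})/(K-K^{-1})$.**

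***Index Terms*—Aggregative games, consensus, lower bounds, mean-field control, nonexpansive mappings.**

## I. Introduction

In mean-field control, a coordinator steers many selfish agents toward an equilibrium by broadcasting a signal and averaging their best responses. Kebriaei *et al.* [1] divide this task among $P$ coordinators, one per population, who communicate over a network. They prove convergence to an $O(1/I)$-Nash equilibrium, where $I$ is the number of agents, provided that every best response is nonexpansive in the Euclidean norm.

With several populations, it is a real restriction that the norm is the same for everyone. For quadratic costs, [1, Remark 1] refers to [2] for a test of nonexpansiveness. The matrix inequality in [2] certifies this property in the norm defined by the Hessian of the cost, because the best response is a projection in that norm. Populations with different Hessians therefore pass the test in different norms. In this article, we ask how much each population must contract in its own norm for the whole game to remain solvable.

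Earlier work lies on two sides of this question. On one side, the convergence theorems for mean-field and distributed fixed-point iterations [1]–[4] use a single inner product. On the other side, approximating a fixed point of a general Lipschitz mapping takes exponentially many queries [5], even at constant Euclidean accuracy [6]. Recent work treats mappings that are slightly expansive in a given norm, with algorithms in [7] and hardness results in [8]. These results do not determine when an average of contractions in different norms is tractable.

We answer this question with an explicit number $\Gamma$, which we call the effective modulus. Our contributions are the following.

1) For $L$-Lipschitz best responses in arbitrary norms of pairwise distortion at most $K$, the effective modulus is
$$\Gamma=L\,\frac{K-1}{P(K^{1/P}-1)}.$$
If $\Gamma\le1$, the algorithm of [1] converges without modification. If $\Gamma>1$, it can fail to converge, and every algorithm has exponential worst-case query complexity. As $P\to\infty$, the critical value of $L$ tends to $\ln K/(K-1)$.

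2) For quadratic games with prescribed stage Hessians and arbitrary horizon, the same dichotomy holds, with $\Gamma$ given by the gap between the arithmetic and harmonic means of the Hessians. The lower bound holds even when all costs are known and only one convex strategy set is unknown. In particular, at $L=1$, any two nonproportional Hessians make the problem intractable. We also find the exact worst case over diagonal Hessians.

3) Above the threshold, the smallest relative fixed-point residual that can be guaranteed with subexponentially many queries is of order $1-1/\Gamma$, for fixed $P$ and bounded distortion.

The sharp constants come from a simultaneous rescaling of the $P$ norms (Lemma 2), whose proof adapts Landau's count of tournament scores [9]. For prescribed Hessians, $\Gamma$ is a scaled small-gain bound in the sense of [10], and Lemma 3 is a version of the lifting theorem for the structured singular value [11]. Lemma 6 is essentially known [5], [6]. We include proofs of these two lemmas in the forms we need.

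Section II defines the games. Section III proves convergence up to the threshold, and Section IV proves the lower bounds. Section V works out an example.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\operatorname{avg}_p=\frac1P\sum_{p=1}^P$. The residue of $j$ modulo $P$ is $[j]\in\{0,\dots,P-1\}$. For $Q\succ0$, we write $\langle X,Y\rangle_Q=\operatorname{tr}(X^\top QY)$, with norm $\|X\|_Q$.

## II. Games With Population-Dependent Norms

### A. The Game and the Algorithm

There are $P\ge2$ populations and $I$ agents in total. Agent $i$ of population $p$ chooses $u_{p,i}$ in a compact convex set $\mathcal U_{p,i}\subset\mathbb R^n$ and pays $J_{p,i}(u_{p,i},\sigma)$, where
$$\sigma=\operatorname{avg}_p\sum_i\delta_{p,i}u_{p,i},\qquad \delta_{p,i}\ge0,\qquad \sum_i\delta_{p,i}=1.$$
A profile is an *ε-Nash equilibrium* if no agent can lower its cost by more than ε by changing its strategy, its effect on $\sigma$ included.

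For every signal $z\in\mathbb R^n$, we assume that $J_{p,i}(\cdot,z)$ has a unique minimizer $b_{p,i}(z)$ on $\mathcal U_{p,i}$. Put
$$\Lambda_p=\sum_i\delta_{p,i}b_{p,i},\qquad \Lambda=\operatorname{avg}_p\Lambda_p.$$
By *Algorithm 1* we mean the iteration of [1]:
$$z_p^{k+1}=(1-\alpha^k)\sum_qw^k_{p,q}z_q^k+\alpha^k\Lambda_p(z_p^k).\tag{1}$$
We keep its assumptions on the step sizes and the network.

*Assumption 1:* The steps $\alpha^k\in(0,1)$ are nonincreasing, $\sum_k\alpha^k=\infty$, and $\sum_k(\alpha^k)^2<\infty$. □

*Assumption 2:* The matrices $(w^k_{p,q})$ are doubly stochastic with positive diagonals, and their positive entries are bounded away from zero. The union of their graphs over every window of some fixed length is strongly connected. □

The average $\bar z^k=\operatorname{avg}_pz_p^k$ satisfies
$$\bar z^{k+1}=(1-\alpha^k)\bar z^k+\alpha^k\big(\Lambda(\bar z^k)+e^k\big),\qquad e^k=\operatorname{avg}_p\big(\Lambda_p(z_p^k)-\Lambda_p(\bar z^k)\big).\tag{2}$$

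*Lemma 1 ([1, Th. 1, Lemma 2, and (15)]):* Let Assumptions 1 and 2 hold, and let $\|\Lambda_p(\cdot)\|\le B$ for all $p$. Then $\max_p\|z_p^k-\bar z^k\|\le\beta_k$, where $\beta_k\to0$ and $\sum_k\alpha^k\beta_k<\infty$. The sequence $(\beta_k)$ depends only on $B$, the steps, the network, and $\max_p\|z_p^0-\bar z^0\|$. □

The proof in [1] uses only the boundedness of the vectors $\Lambda_p(z_p^k)$, and its bound involves $\max_p\|z_p^0\|$. Subtracting $\prod_{j<k}(1-\alpha^j)\bar z^0$ from every $z_p^k$ gives the form above.

### B. Two Classes of Games

We replace the common Euclidean norm of [1, Assumption 4] as follows.

*Assumption 3:* Each population $p$ has a norm $|\cdot|_p$ in which all its best responses $b_{p,i}$ are $L$-Lipschitz, where $L>0$. □

The *distortion* of these norms is the least $K$ such that
$$\frac{|y|_p}{|y|_q}\le K\,\frac{|z|_p}{|z|_q}\qquad\text{for all }p,q\text{ and all }y,z\ne0.$$
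Multiplying the norms by positive constants changes neither the distortion nor Assumption 3.

*Definition 1 (Arbitrary norms):* For $K>1$, the class $\mathcal N(P,K,L)$ consists of the games, of any dimension, that satisfy Assumption 3 with distortion at most $K$. Its effective modulus is
$$\Gamma=L\Phi,\qquad \Phi=\frac1P\sum_{j=0}^{P-1}K^{j/P}=\frac{K-1}{P(K^{1/P}-1)}.\tag{3}$$
□

*Definition 2 (Quadratic costs):* Fix $d\times d$ matrices $Q_1,\dots,Q_P\succ0$. In the class $\mathcal Q(Q_1,\dots,Q_P,L)$, a strategy is a $d\times T$ matrix, with one column per time slot and any horizon $T$. The norms are $|\cdot|_p=\|\cdot\|_{Q_p}$, and the costs are
$$J_{p,i}(u,z)=|u-M_{p,i}z-c_{p,i}|_p^2,$$
where $M_{p,i}$ is a linear operator with $|M_{p,i}z|_p\le L|z|_p$. The effective modulus is
$$\Gamma=L\gamma,\qquad \gamma^2=\min_{t_1,\dots,t_P>0}\lambda_{\max}\Big(\big(\operatorname{avg}_pt_p^{-1}Q_p^{-1}\big)\big(\operatorname{avg}_pt_pQ_p\big)\Big).\tag{4}$$
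□

In $\mathcal Q$, a best response is the $|\cdot|_p$-projection of $M_{p,i}z+c_{p,i}$ onto $\mathcal U_{p,i}$, so Assumption 3 holds. The distortion $K$ does not depend on $T$.

The minimum in (4) is attained, because the objective is invariant under a common scaling of the $t_p$ and tends to infinity with $\max_{p,q}t_p/t_q$. Rescaling the $Q_p$ preserves the best responses and multiplies the costs by constants. Unless another scaling is specified, we therefore assume that $t=(1,\dots,1)$ is a minimizer, and we put
$$A=\operatorname{avg}_pQ_p,\qquad H=\big(\operatorname{avg}_pQ_p^{-1}\big)^{-1}.$$
Then
$$A\preceq\gamma^2H,\qquad P^{-1}H\preceq Q_p\preceq P\gamma^2H,\qquad \gamma\le K.\tag{5}$$
For the last bound, choose $t$ in (4) with $Q_1\preceq t_pQ_p\preceq K^2Q_1$.

In both classes, we measure the accuracy of a signal by its *relative residual*
$$\operatorname{res}(z)=\frac{|z-\Lambda(z)|_1}{\max\{|u|_1:u\in\bigcup_{p,i}\mathcal U_{p,i}\}},$$
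where $|\cdot|_1$ is the norm of population 1. We exclude the trivial case in which all strategy sets equal $\{0\}$.

## III. Convergence Analysis

We first rescale the population norms. We then build one norm in which $\Lambda$ is $\Gamma$-Lipschitz and deduce convergence.

### A. Balancing the Population Norms

Put $g_j=(2j-P-1)/(2P)$ for $j=1,\dots,P$.

*Lemma 2:* Any $P$ norms of distortion at most $K$ can be multiplied by positive constants so that, for every $z\ne0$ and every $s\in\mathbb R$,
$$\operatorname{avg}_p|z|_p^s\le G(z)^s\operatorname{avg}_jK^{sg_j},\qquad \min_p|z|_p\ge G(z)K^{g_1},\tag{6}$$
where $G(z)=\prod_p|z|_p^{1/P}$. □

*Proof:* Define
$$m_{pq}=\sup_{z\ne0}\ln\frac{|z|_p}{|z|_q},\qquad a_{pq}=\frac{m_{pq}-m_{qp}}2.$$
The distortion bound says that $m_{pq}+m_{qp}\le\ln K$. Hence, for every $z\ne0$, the numbers $r_{pq}=\ln(|z|_p/|z|_q)-a_{pq}$ satisfy
$$r_{pq}=-r_{qp},\qquad r_{pq}\le\tfrac12\ln K.$$

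Multiply the $p$th norm by $\exp(-\operatorname{avg}_qa_{pq})$. These factors do not depend on $z$, and their product is one. For the rescaled norms,
$$x_p:=\ln\frac{|z|_p}{G(z)}=\operatorname{avg}_qr_{pq}.$$
Let $S$ be a set of $h$ indices. The terms with both indices in $S$ cancel, so
$$\sum_{p\in S}x_p=\frac1P\sum_{p\in S,\,q\notin S}r_{pq}\le\frac{h(P-h)}{2P}\ln K=\sum_{j>P-h}g_j\ln K.$$
Both sides vanish for $h=P$. Thus $(x_p)$ is majorized by $(g_j\ln K)$. The Hardy–Littlewood–Pólya (Karamata) inequality for the convex function $x\mapsto e^{sx}$ gives the first claim. The case $h=P-1$ gives the second. ■

*Theorem 1:* In either class, there is a norm $N$, depending only on the population norms, such that
$$|a_p|_p\le|z|_p\ \text{ for all }p\quad\Longrightarrow\quad N(\operatorname{avg}_pa_p)\le\frac\Gamma L\,N(z).\tag{7}$$
Consequently, $\Lambda$ is $\Gamma$-Lipschitz in $N$. In the class $\mathcal Q$, one can take $N=\|\cdot\|_H$. □

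*Proof:* In $\mathcal N$, rescale the norms by Lemma 2 and put $N=\operatorname{avg}_p|\cdot|_p$. Since $g_j-g_1=(j-1)/P$, the two bounds in (6), with $s=1$, give $N\le\Phi|\cdot|_p$ for every $p$. Therefore
$$N(\operatorname{avg}_pa_p)\le\Phi\operatorname{avg}_p|a_p|_p\le\Phi N(z).$$

In $\mathcal Q$, put $a=\operatorname{avg}_pa_p$. The Cauchy–Schwarz inequality gives
$$\|a\|_H^2=\operatorname{avg}_p\operatorname{tr}\big((Ha)^\top a_p\big)\le\big(\operatorname{avg}_p\|Ha\|^2_{Q_p^{-1}}\big)^{1/2}\big(\operatorname{avg}_p|a_p|_p^2\big)^{1/2}\le\|a\|_H\|z\|_A.$$
By (5), $\|z\|_A\le\gamma\|z\|_H$, which proves (7).

Finally, apply (7) with $z=y-y'$ and $a_p=(\Lambda_p(y)-\Lambda_p(y'))/L$. ■

Lemma 2 also determines the worst case of (4) over diagonal Hessians.

*Proposition 1:*

1) We always have $\gamma\ge1$, with equality if and only if the $Q_p$ are proportional.

2) Over all $d$ and all diagonal families of distortion at most $K$, where $K>1$, the maximum of $\gamma$ is
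$$\Psi=\operatorname{avg}_jK^{2g_j}=\frac{K-K^{-1}}{P(K^{1/P}-K^{-1/P})}.\tag{8}$$
□

*Proof:* The first claim follows from the identity
$$A-H=\operatorname{avg}_p(Q_p-H)Q_p^{-1}(Q_p-H).$$

For the second claim, use the scaling of Lemma 2 in (4). The product there is diagonal. Its entries are $(\operatorname{avg}_p|z|_p^{-2})(\operatorname{avg}_p|z|_p^2)$, with $z$ a coordinate vector. By (6) with $s=\pm2$, they are at most $\Psi^2$.

For equality, take $d=P$ and $Q_p=\operatorname{diag}(K^{2[p-q]/P})_{q=1}^P$. For $p\ne p'$, the difference $[p-q]-[p'-q]$ takes two values, which differ by $P$. Hence every pair has distortion $K$. The logarithm of the objective in (4) is convex in $(\ln t_p)$ and invariant under cyclic shifts. It is therefore minimized at a constant vector, where the objective equals $\Psi^2$. ■

### B. Convergence to a Fixed Point

We use Ishikawa's theorem [12] in the following form. Let $F$ be a nonexpansive self-mapping, with bounded range, of a finite-dimensional normed space. If $0\le\alpha^k\le\bar\alpha<1$ and $\sum_k\alpha^k=\infty$, then $y^{k+1}=(1-\alpha^k)y^k+\alpha^kF(y^k)$ converges to a fixed point of $F$.

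*Theorem 2:* Let Assumptions 1 and 2 hold, and consider either class with $\Gamma\le1$. For every game in the class and all initial signals, the signals of Algorithm 1 converge to a common fixed point of $\Lambda$. □

*Proof:* By Theorem 1, $\Lambda$ is nonexpansive in $N$. Each $\Lambda_p$ is Lipschitz, so Lemma 1 gives
$$r_j:=\sum_{k\ge j}\alpha^kN(e^k)\longrightarrow0.$$
Run (2) without its errors, starting from $\bar z^j$ at time $j$. This sequence converges to a fixed point $y_j$, and by nonexpansiveness it stays within $r_j$ of $\bar z^k$. Hence $\limsup_kN(\bar z^k-y_j)\le r_j$ for every $j$. It follows that $(\bar z^k)$ is Cauchy and that its limit is a limit of fixed points. Lemma 1 transfers the convergence to each $z_p^k$. ■

*Remark 1:* Suppose that the costs are $\ell$-Lipschitz in the aggregate. At the best responses to a fixed point, a deviation gains at most $\ell\,\delta_{p,i}\operatorname{diam}(\mathcal U_{p,i})/P$. The $O(1/I)$-Nash guarantee of [1] thus persists under the weight assumptions made there. The coordinators need not know any of the norms. □

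Above the threshold, the standard device of discounting gives an approximate solution; compare [7].

*Proposition 2:* In either class with $\Gamma>1$, the iteration $z^{k+1}=\Gamma^{-2}\Lambda(z^k)$, $z^0=0$, reaches $\operatorname{res}(z^k)\le3(1-1/\Gamma)$ after a number of steps that depends only on the class. □

*Proof:* Theorem 1 gives $N(z^{k+1}-z^k)\le\Gamma^{-k}N(z^1)$. Also,
$$z^k-\Lambda(z^k)=(z^k-z^{k+1})-(1-\Gamma^{-2})\Lambda(z^k).$$
Hence $\operatorname{res}(z^k)\le C\Gamma^{-k}+2(1-1/\Gamma)$, where $C$ is the distortion between $N$ and $|\cdot|_1$. This distortion is at most $K$ in $\mathcal N$ and, by (5), at most $P\gamma$ in $\mathcal Q$. ■

## IV. Lower Bounds Above the Threshold

We show that every class with $\Gamma>1$ contains a copy of an arbitrary Lipschitz fixed-point problem. Both lower bounds follow from this embedding.

### A. Two Tools for Quadratic Games

The first lemma provides a direction in which (7) is an equality.

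*Lemma 3:* There is $V\in\mathbb R^{d\times d}$ with $\|V\|_H=1$ such that the matrices $Y_p=Q_p^{-1}HV$ satisfy
$$\operatorname{avg}_pY_p=V,\qquad \|Y_p\|_{Q_p}=\gamma^{-1}\|V\|_{Q_p}\quad\text{for all }p.$$
□

*Proof:* Let $A(\tau)$ and $H(\tau)$ be the arithmetic and harmonic means of the matrices $e^{\tau_p}Q_p$. The function
$$\tau\mapsto\max_{v^\top Hv=1}\frac{v^\top A(\tau)v}{v^\top H(\tau)v}$$
attains its minimum $\gamma^2$ at $\tau=0$. At $\tau=0$ and a maximizing $v$, the gradient of the quotient in $\tau$ has components
$$\tfrac1P\,v^\top\big(Q_p-\gamma^2HQ_p^{-1}H\big)v.$$
These gradients form a compact set whose convex hull contains zero. Otherwise, strict separation and Danskin's theorem would give a descent direction.

Thus some convex combination $X$ of the matrices $vv^\top$ satisfies $\operatorname{tr}(HX)=1$ and $\operatorname{tr}(Q_pX)=\gamma^2\operatorname{tr}(HQ_p^{-1}HX)$ for every $p$. Take $V=X^{1/2}$. The identity $\operatorname{avg}_pY_p=V$ follows from the definition of $H$. ■

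The second lemma stores a nonlinear mapping in a convex set. Let $\mathbb S^m$ be the unit sphere of $\mathbb R^{m+1}$.

*Lemma 4:* Let $G:\mathbb S^m\to\mathbb R^{m+1}$ be 1-Lipschitz with $\|G\|$ constant, and let $\mathcal S$ be the convex hull of its graph. For $\omega\in\mathbb S^m$ and $r\ge2$, the Euclidean projection of $(r\omega,0)$ onto $\mathcal S$ is $(\omega,G(\omega))$. □

*Proof:* For every $\omega'\in\mathbb S^m$,
$$\big\langle((r-1)\omega,-G(\omega)),\ (\omega'-\omega,\,G(\omega')-G(\omega))\big\rangle=-\tfrac{r-1}2\|\omega'-\omega\|^2+\tfrac12\|G(\omega')-G(\omega)\|^2\le0.$$
This inequality extends to convex combinations and characterizes the projection. ■

### B. Embedding a Fixed-Point Problem

Let $\bar K\ge K$ be any upper bound on the distortion of the class.

*Lemma 5:* Consider either class with $\Gamma>1$. Let $f:\mathbb R^m\to\mathbb R^m$ be $\lambda$-Lipschitz, with $\lambda\ge1$ and $\|f\|\le1$, and let $I$ be a multiple of $2P$. The class contains a game with equal populations and $\delta_{p,i}\le2P/I$, with $n=Pm$ in $\mathcal N$ and $T=(d+1)m+2$ in $\mathcal Q$, that has the following properties.

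1) There are a norm $N$ and a linear mapping $\pi$ onto $\mathbb R^m$ with $\|\pi z\|\le N(z)$. Every $x$ has a preimage $z$ with $N(z)=\|x\|$.

2) There are $\mu\in(0,1)$, $R\ge1$, and a mapping $F$, with $\|F\|\le1$ and $F(x)=f(x)$ for $\|x\|\le2$, such that
$$N(\Lambda(z))\le(1-\mu)N(z)+\mu R\qquad\text{for all }z,\tag{9}$$
$$\pi\Lambda(z)=(1-\mu)\pi z+\mu F(\pi z)\qquad\text{if }N(z)\le R+1.\tag{10}$$

3) One evaluation of $f$ determines the best responses of all agents to a given signal. For given $\lambda$, the weights, the norms, and $\pi$ do not depend on $f$.

4) For some $C=C(P,\bar K,\lambda)$, we have $\mu\ge(1-1/\Gamma)/C$ and $N/C\le|\cdot|_p\le CN$, and all strategies satisfy $N(u)\le C$. On feasible strategies and aggregates, the costs are $C$-Lipschitz with respect to $N$. □

*Proof:* We treat the two classes in turn.

*The class $\mathcal N$.* Write $z=(\zeta_1,\dots,\zeta_P)$ with $\zeta_q\in\mathbb R^m$, and put
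$$|z|_p=\sum_qK^{[p-q]/P}\|\zeta_q\|,\qquad N(z)=\sum_q\|\zeta_q\|,\qquad \pi z=\sum_q\zeta_q.$$
As in Proposition 1, the distortion is $K$. Also, $N\le|\cdot|_p\le KN$.

Let $\operatorname{sat}$ be the Euclidean projection onto the ball of radius $2K$ in $\mathbb R^m$, and put $\mu=(1-1/\Gamma)/(\lambda\bar K)$. Let $b_p(z)$ vanish outside block $p$, where it equals
$$(1-\mu)\operatorname{sat}\Big(\frac1\Phi\sum_qK^{[p-q]/P}\zeta_q\Big)+\mu f(\pi z).$$
Every agent of population $p$ has weight $P/I$ and cost $\|u-b_p(z)\|^2$. Its strategy set is the ball of radius $2K$ in block $p$. Its best response is therefore $b_p$.

Block $p$ has weight one in $|\cdot|_p$, and $L>1/\Phi\ge1/\bar K$. Hence the Lipschitz constant of $b_p$ in $|\cdot|_p$ is at most
$$1/\Phi+\mu\lambda\le L/\Gamma+L(1-1/\Gamma)=L.$$
Since $\operatorname{avg}_pK^{[p-q]/P}=\Phi$ for every $q$, (9) holds with $R=1$. If $N(z)\le2$, no saturation occurs, and the same identity gives (10) with $F=f$. Properties 1), 3), and 4) follow from the formulas.

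*The class $\mathcal Q$.* Split the time slots as $z=(Z_1,\dots,Z_m,Z_0)$, with $Z_j\in\mathbb R^{d\times d}$ for $j\ge1$ and $Z_0\in\mathbb R^{d\times(m+2)}$. With $V$ from Lemma 3, put
$$N=\|\cdot\|_H,\qquad \pi z=\big(\langle V,Z_j\rangle_H\big)_{j=1}^m,\qquad \iota x=(x_1V,\dots,x_mV,0).$$
The mapping $\iota$ is an isometry with adjoint $\pi$, which proves 1). Define
$$M_pz=(s_1Y_p,\dots,s_mY_p,0),\qquad s_j=\frac{\langle V,Z_j\rangle_{Q_p}}{\|V\|_{Q_p}^2}.$$
By Lemma 3, $|M_pz|_p\le|z|_p/\gamma$, and $M=\operatorname{avg}_pM_p$ satisfies $M\iota=\iota$. By (7), $M$ is nonexpansive in $N$. A nonexpansive linear operator on a Hilbert space has the same fixed vectors as its adjoint. Therefore
$$\pi M=\pi.\tag{11}$$

Next we encode $f$. For $\omega=(\hat\omega,\omega_{m+1})\in\mathbb S^m$, put
$$\tilde f(\omega)=f\Big(\frac{2\hat\omega}{\max\{\omega_{m+1},1/2\}}\Big),\qquad G=a\Big(\tilde f,\sqrt{4-\|\tilde f\|^2}\Big),\qquad a=\frac1{24\lambda}.$$
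The mapping $\tilde f$ is $12\lambda$-Lipschitz, so $G$ satisfies the hypotheses of Lemma 4. Let $\mathcal S$ be the resulting set. Put $\omega(x)=(x,2)/\|(x,2)\|$ and $F(x)=\tilde f(\omega(x))$. Then $F(x)=f(x)$ for $\|x\|\le2$.

Let $\kappa=\|V\|_{Q_1}\le\sqrt P\gamma$, and choose $v\in\mathbb R^d$ with $\|v\|_{Q_1}=\kappa$. For $(y,x,s)\in\mathbb R^{m+1}\times\mathbb R^m\times\mathbb R$, put
$$\Theta(y,x,s)=\big(x_1V,\dots,x_mV,\ v\,(y^\top\!,s)\big).$$
Then $|\Theta w|_1=\kappa\|w\|$ and $\pi\Theta(y,x,s)=x$. Set
$$\nu=\frac{1-1/\Gamma}2,\qquad \vartheta=\frac1{P\bar K^2},\qquad \mu=\frac{\nu\vartheta a}P,\qquad R=P\bar K\Big(\frac1a+2\Big).$$

Half of the agents of population 1 are *special*, and they share the weight $\nu$ equally. Their strategy set is $\vartheta\Theta(\mathcal S)$, and their cost is
$$\big|u-\vartheta\Theta((\pi z,2),0,0)\big|_1^2.$$
By (5), the linear operator in this cost has norm at most $\vartheta\kappa\sqrt P\le1/\bar K<L$. By Lemma 4, their best response is $\vartheta\Theta(\omega,G(\omega))$ with $\omega=\omega(\pi z)$. They thus contribute to $\Lambda(z)$ a vector $\mu g(z)$ with
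$$N(g(z))\le R,\qquad \pi g(z)=F(\pi z).$$

The other agents of each population $p$ share its remaining weight equally. Their cost is $|u-\theta_pM_pz|_p^2$, where
$$\theta_1=\frac{1-\mu}{1-\nu},\qquad \theta_p=1-\mu\quad(p\ge2),$$
and their strategy set is $\{u:|u|_p\le2\sqrt P(R+1)\}$. Since $\theta_p\le\min\{\Gamma,2\}$, these costs are admissible. Their best responses are $\chi_p(z)\theta_pM_pz$ with $\chi_p(z)\in(0,1]$. By (5), $\chi_p(z)=1$ when $N(z)\le R+1$. Altogether,
$$\Lambda(z)=(1-\mu)\operatorname{avg}_p\chi_p(z)M_pz+\mu g(z).$$
Now (7) gives (9), and (11) gives (10). Properties 3) and 4) follow from the formulas and (5). ■

### C. Nonconvergence of Algorithm 1

*Theorem 3:* Either class with $\Gamma>1$ contains a game with the following property. For all steps and networks satisfying Assumptions 1 and 2, there is a nonempty open set of common initial signals from which $(\bar z^k)$ does not converge and $\liminf_k\operatorname{res}(\bar z^k)>0$. □

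*Proof:* Apply Lemma 5 with $m=2$ and $f(x)=Ox/\max\{\|x\|,1/4\}$, where $O$ is the rotation by $60^\circ$. By Lemma 1, there is a time $k_0$, independent of the common initial signal, such that $N(e^k)\le\mu/4$ for $k\ge k_0$. Consider
$$\mathcal R=\{z:\ N(z)\le R+1,\ \ 1/4\le\|\pi z\|\le2\}.$$
Suppose that $k\ge k_0$ and $\bar z^k\in\mathcal R$. Put $x=\pi\bar z^k$, $x^+=\pi\bar z^{k+1}$, and $h=\alpha^k\mu$. Equations (2), (9), and (10) give
$$N(\bar z^{k+1})\le(1-h)(R+1)+h\big(R+\tfrac14\big),\qquad \|x^+\|\le2(1-h)+\tfrac54h,$$
$$\Big\langle x^+,\frac x{\|x\|}\Big\rangle\ge\frac{1-h}4+h\Big(\frac12-\frac14\Big)=\frac14.$$
Hence $\bar z^{k+1}\in\mathcal R$. Moreover, for $z\in\mathcal R$,
$$N(\Lambda(z)-z)\ge\mu\|f(\pi z)-\pi z\|\ge\mu\sqrt3/2.$$
By (2) and $\sum_k\alpha^k=\infty$, a limit of $(\bar z^k)$ would be a fixed point. Thus a trajectory with $\bar z^{k_0}\in\mathcal R$ has both claimed properties.

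Finally, for a common initial signal $z^0$, the vector $\bar z^{k_0}$ is $\prod_{k<k_0}(1-\alpha^k)\,z^0$ plus a bounded continuous function of $z^0$. By Brouwer's theorem, this mapping is onto. The preimage of the interior of $\mathcal R$ is therefore open and nonempty. ■

### D. A Lower Bound for All Algorithms

A *query* submits any signal and returns the individual best responses of all agents. One round of Algorithm 1 can be simulated with $P$ queries. Algorithms may be centralized, adaptive, and randomized, with unlimited computation.

*Lemma 6:* There are absolute constants $\lambda\ge1$ and $\xi\in(0,1)$ with the following property. For every $m\ge2$, there is a random $\lambda$-Lipschitz mapping $f:\mathbb R^m\to\mathbb R^m$, with $\|f\|\le1$, such that every algorithm using at most $e^{m/100}-1$ evaluations outputs an $x$ with $\|f(x)-x\|\le\xi$ with probability at most $3e^{-m/100}$. □

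The proof is in the Appendix.

*Theorem 4:* Consider either class with $\Gamma>1$. There are $c>0$, depending only on $P$ and $\bar K$, and $\varepsilon_0>0$, depending only on the class, such that the following holds. Let $m\ge2$, and let $I\ge1/\varepsilon_0$ be a multiple of $2P$. There is a distribution on games of the class with $I$ agents, with $n=Pm$ in $\mathcal N$ and $T=(d+1)m+2$ in $\mathcal Q$, on which every algorithm using at most $e^{m/100}-1$ queries succeeds with probability at most $3e^{-m/100}$ at either of these tasks:

1) finding a signal $z$ with $\operatorname{res}(z)\le c(1-1/\Gamma)$;
2) finding an $\varepsilon_0$-Nash equilibrium.

The games have equal populations and $\delta_{p,i}\le2P/I$. Their strategy sets, and the Lipschitz constants of their costs on the feasible set, are bounded independently of $m$ and $I$. In $\mathcal Q$, the games differ only in one strategy set, which is shared by half of population 1. □

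*Proof:* Apply Lemma 5 to the mapping of Lemma 6. Each query can be answered with one evaluation of $f$. Suppose that
$$N(z-\Lambda(z))\le\mu\xi.\tag{12}$$
Then (9) gives $N(z)\le R+1$, and (10) gives $\|F(\pi z)-\pi z\|\le\xi$. In particular, $\|\pi z\|\le2$, so $\|f(\pi z)-\pi z\|\le\xi$. By Lemma 6, it suffices to show that each task yields a point satisfying (12).

For task 1), this follows from property 4) of Lemma 5 when $c$ is small enough.

For task 2), take an $\varepsilon_0$-Nash equilibrium with aggregate $\sigma$. In both constructions, the projection inequality gives
$$J_{p,i}(u_{p,i},\sigma)-J_{p,i}(b_{p,i}(\sigma),\sigma)\ge|u_{p,i}-b_{p,i}(\sigma)|_p^2.$$
A deviation to $b_{p,i}(\sigma)$ moves the aggregate by $O(1/I)$, so the left side is at most $\varepsilon_0+O(1/I)$. Taking square roots and averaging with the weights, we obtain
$$N(\sigma-\Lambda(\sigma))\le C'\sqrt{\varepsilon_0+1/I}\le C'\sqrt{2\varepsilon_0},$$
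where $C'$ is independent of $m$ and $I$. For small $\varepsilon_0$, the point $\sigma$ satisfies (12). ■

*Remark 2:* Theorems 2–4 show that $\Gamma\le1$ characterizes both the convergence of Algorithm 1 on a class and the possibility of avoiding the exponential lower bound. Proposition 2 shows that the accuracy in task 1) has the right order. By Proposition 1, the class $\mathcal Q$ with $L=1$ is intractable whenever the Hessians are not all proportional. The common norm in [1, Assumption 4] therefore cannot simply be dropped. □

*Remark 3:* The hard quadratic games use coupling operators $M_{p,i}$ that vary between agents and couple different time slots. Theorem 4 does not address subclasses with further structure, such as the common congestion price in [1, Sec. V]. □

## V. Illustrative Example: Two Commodities per Time Slot

Let $d=2$, scale the Hessians so that $\det Q_p=1$, and let $K_{pq}$ be the distortion of the pair $p,q$. The eigenvalues of $Q_q^{-1}Q_p$ are $K_{pq}^{\pm1}$. Half the trace of the product in (4) is
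$$\frac1{P^2}\sum_{p,q}\frac{t_p}{t_q}\cdot\frac{K_{pq}+K_{pq}^{-1}}2.$$
This is a lower bound on the largest eigenvalue, and it is smallest for constant $t$. For constant $t$, the product is a multiple of the identity, because $Q_p^{-1}$ is the adjugate of $Q_p$ and the adjugate is linear in dimension two. Hence
$$\gamma^2=\frac1{P^2}\sum_{p,q}\frac{K_{pq}+K_{pq}^{-1}}2.\tag{13}$$

Take two populations with Hessians proportional to $\operatorname{diag}(1,4)$ and $\operatorname{diag}(4,1)$. Then $K=4$ and $\gamma=5/4$. Algorithm 1 converges for $L\le4/5$, and the exponential lower bound holds for every $L>4/5$.

A change of norm in [1, Assumption 4] cannot cover this class beyond $L=1/2$. Near the origin, the two populations may respond with $(x,y)\mapsto(2Ly,0)$ and $(x,y)\mapsto(0,2Lx)$. The composition of these mappings has the eigenvalue $4L^2$, so for $L>1/2$ no norm makes both nonexpansive.

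Table I lists the thresholds given by (3) and (8).

**Table I. Critical value of $L$ for distortion $K=4$ (rounded)**

| Populations $P$ | 2 | 3 | 10 | $P\to\infty$ |
|---|---|---|---|---|
| Arbitrary norms, $1/\Phi$ | 0.667 | 0.587 | 0.496 | 0.462 |
| Diagonal Hessians, $1/\Psi$ | 0.800 | 0.766 | 0.742 | 0.739 |

For instance, take the ten cyclic Hessians of Proposition 1 with $K=4$ and $L=0.78$. Algorithm 1 solves every game formed by two of these populations. The class formed by all ten requires exponentially many queries.

We have not determined the exact maximum of $\gamma$ over all Hessians, diagonal or not, of a given distortion. It is at least $\Psi$. It is at most $\Phi$, since otherwise Theorems 2 and 3 would conflict at $L=1/\Phi$. These bounds differ by the factor $\Phi/\Psi=K(1+K^{-1/P})/(K+1)<2$. The maximum can exceed $\Psi$: three copies of one matrix, rotated by multiples of $60^\circ$ and with pairwise distortion 4, have $\gamma=\sqrt7/2>1.32$ by (13), whereas $\Psi<1.31$.

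## Appendix: Proof of Lemma 6

The construction follows the hidden-path method of [5] and [6]; a related construction appears in [13]. Symbols introduced here are local to the Appendix.

*The path.* Put $\ell=\lfloor e^{m/100}\rfloor$ and $v_0=0$. Let $v_1,\dots,v_\ell\in\mathbb R^{m-1}$ have independent uniform coordinates $\pm1/(2\sqrt{m-1})$, so that $\|v_j\|=1/2$. For fixed $x$ with $\|x\|\le1/2$, Hoeffding's inequality gives
$$\Pr\{|\langle x,v_j\rangle|>1/16\}\le2e^{-(m-1)/32}.\tag{14}$$
Call the vertices *separated* if $|\langle v_i,v_j\rangle|\le1/16$ for all $i\ne j$. If they are not separated, we use the zero mapping.

Otherwise, let $\varphi$ be the piecewise linear path with $\varphi(j)=v_j$, extended by constants outside $[0,\ell]$. It is 1-Lipschitz, and
$$\min\{|t-t'|,1\}\le12\|\varphi(t)-\varphi(t')\|\qquad(t,t'\in[0,\ell]).\tag{15}$$
To see this, let $t<t'$ and write $\varphi(t')-\varphi(t)=\sum_{j\ge1}c_jv_j$ using the interpolation weights. At most four $c_j$ are nonzero, and at most two are positive. The sum $\sum_{j\ge i}c_j$ is the length of $[t,t']\cap[i-1,i]$, which for some $i$ is at least $\frac12\min\{t'-t,1\}$. Hence $\|c\|\ge\frac13\min\{t'-t,1\}$. The Gram matrix of at most four separated vertices has eigenvalues at least $1/16$, and (15) follows.

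*A position function.* Put $\rho=10^{-4}$, and let $D(x)$ be the distance from $x$ to the path. For $D(x)\le3\rho$, define
$$s(x)=\min\big\{t+24\|x-\varphi(t)\|:\ t\in[0,\ell],\ \|x-\varphi(t)\|\le10\rho\big\}.$$
By (15), any two feasible parameters satisfy $|t-t'|\le12(\|x-\varphi(t)\|+\|x-\varphi(t')\|)$. Consequently,
$$|s(x)-t|\le24\|x-\varphi(t)\|\qquad\text{for every feasible }t.\tag{16}$$
Comparing a minimizer $t^*$ with a nearest point also gives $\|x-\varphi(t^*)\|\le3D(x)\le9\rho$. Thus $t^*$ stays feasible when $x$ moves by at most $\rho$. It follows that $|s(x)-s(x')|\le24\|x-x'\|$ whenever both values are defined and $\|x-x'\|\le\rho$.

*The mapping.* On $\Omega=\{x:\|x\|\le1/2\}\times[-1,12]$, put $\Delta=D(x)+|y|$ and $\chi=\min\{1,\max\{0,3-\Delta/\rho\}\}$. Define
$$h(x,y)=\Big(\chi\,\varphi(s(x)-y),\ \ y+\min\{\Delta-\rho,\ \rho,\ 24\|x\|-y\}\Big),$$
where the first component is zero if $\chi=0$. Then $h(\Omega)\subset\Omega$.

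The mapping $h$ has an absolute Lipschitz constant. This is immediate for the second component. For the first, use the Lipschitz bound on $\chi$ if $\chi$ vanishes at one of the two points, boundedness if the points are more than $\rho$ apart, and the bound on $s$ otherwise.

*Its approximate fixed points.* Put $\eta=\rho/100$, and suppose that $\|h(x,y)-(x,y)\|\le\eta$. We claim that $\|x-v_\ell\|\le\eta$. The second component gives
$$\Delta\ge99\eta,\qquad y\le24\|x\|+\eta,$$
and it shows that either $y\ge24\|x\|-\eta$ or $\Delta\le101\eta$.

In the first case, $\Delta\le25\|x\|+\eta$, so $\|x\|>3\eta$. If $\chi>0$, then $\|x\|\le\rho$, so $t=0$ is feasible and $s(x)-y\le\eta$. Whether or not $\chi>0$, the first component of $h$ thus has norm at most $\eta$. This contradicts $\|x\|>3\eta$.

In the second case, $\chi=1$. Let $t$ be the projection of $s(x)-y$ onto $[0,\ell]$. Then $\|x-\varphi(t)\|\le\eta$, so $|y|\ge98\eta$. By (16), $|s(x)-t|\le24\eta$. Hence $s(x)-y\notin[0,\ell]$. If $t=0$, then $y>s(x)\ge0$ and $\|x\|\le\eta$, which gives the contradiction $98\eta\le y\le25\eta$. Thus $t=\ell$, and the claim follows.

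*Queries.* Let $h_j$ be the mapping built from $v_0,\dots,v_j$ alone. Suppose that all vertices are separated and that $|\langle x,v_i\rangle|\le1/16$ for all $i\ge j$. For $t\in[j-1/2,\ell]$, a nearest integer $i\ge j$ satisfies $\langle\varphi(t),v_i\rangle\ge3/32$, so $\|x-\varphi(t)\|\ge1/16$. All feasible parameters are therefore below $j-1/2$. If $\chi>0$, then (16) also gives $s(x)-y<j-1/2+75\rho<j$. It follows that $h(x,y)=h_j(x,y)$.

Fix the random choices of the algorithm, and count its output as a final query, so that there are at most $\ell$ queries. Consider the run in which the $j$th query $(x_j,y_j)\in\Omega$ is answered by $h_j$. Then $x_j$ is independent of $v_j,\dots,v_\ell$. By (14), outside an event of probability at most
$$2\ell^2e^{-(m-1)/32}\le3e^{-m/100},$$
the vertices are separated and $|\langle x_j,v_i\rangle|\le1/16$ for all $i\ge j$. In that case, this run coincides with the true run, and the first component of its output is not within $\eta$ of $v_\ell$.

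Finally, let $\Pi$ be the Euclidean projection onto $\Omega$, and put $f(w)=h(\Pi(13w))/13$ and $\xi=\eta/13$. Then $\|f\|\le1$, and each evaluation of $f$ uses one evaluation of $h$. If $\|f(w)-w\|\le\xi$, then $h$ moves $\Pi(13w)$ by at most $\eta$. This proves the lemma. ■
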